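\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\XCE}{\mathcal{X}^{\mathrm{CE}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OBL}{\mathrm{OPT}_{\mathrm{obl}}}
\newcommand{\OCE}{\mathrm{OPT}_{\mathrm{CE}}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Remember Who Left Last:\\ The Exact Price of Forgetting in Commitments with Multiple Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a correlation device must remember in the multi-leader Stackelberg model of Castiglioni, Marchesi, and Gatti, where leaders may leave a joint commitment one after another. With $n\ge2$ leaders and nonnegative utilities, we prove that a device that sees who left, but not in which order, loses a worst-case factor of exactly $(n-1)\cdot(n-1)!$ against the best perfectly stable agreement. For $n\ge3$, the number of distinct distributions needed in the worst case is exactly $2^n-1$ for a finite approximation ratio, and exactly $n2^{n-1}-n+1$ for optimality. The latter is also a lower bound on the black-box oracle queries needed to find an optimal agreement, so the known algorithm is within $n$ queries of the best possible. Finally, exact optimization over devices that ignore the order is \textsf{EXP}-complete in polymatrix games on a star.
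\end{abstract}

\section{Introduction}

A player who can commit to a mixed strategy often gains by doing so~\cite{CS06,SZ10}, and she may gain more by committing to a correlated one~\cite{CK11}. Castiglioni, Marchesi, and Gatti~\cite{CMG19} extend correlated commitments to $n$ leaders.\footnote{A journal version appeared as~\cite{CMG21}. Our comparisons and theorem numbers refer to the arXiv version of~\cite{CMG19}.} Each leader may opt out and become a follower, and a device selects a correlated distribution according to the sequence of those who did. The agreement is \emph{perfectly stable} if, after every such sequence, no remaining leader wants to leave.

A device of this kind has factorially many entries. It is shown in~\cite{CMG19} that it suffices to remember the set of leaders who left and the last of them. This gives an algorithm that finds an optimal agreement with $n2^{n-1}+1$ queries to a \emph{stability oracle}. Two results of that paper suggest that little more can be saved. Verifying perfect stability is \textsf{coNP}-hard, and a three-leader example shows that the set alone is not enough. However, neither gives a lower bound on the number of queries as a function of $n$. They also leave open how much value a device loses by remembering less, and whether this loss is bounded at all.

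Devices that see only a set are natural in their own right. The mediators of Monderer and Tennenholtz~\cite{MT09} play on behalf of whichever set of players delegates to them. In that work, and in the recent mediated model with transfers of Liu, Farina, and Ozdaglar~\cite{LFO26}, those who carry out a threat need not prefer to stay once someone has left. When threats must be credible, the classical remedy is to punish the most recent deviator, as in Abreu's penal codes~\cite{Abr88}. We measure what this remedy is worth by a worst-case ratio, as Ashlagi, Monderer, and Tennenholtz~\cite{AMT08} do for correlation itself.

\subsubsection*{Original Contributions}

Let
\[
K_n=(n-1)\cdot(n-1)!\qquad\text{and}\qquad N_n=n2^{n-1}-n+1 .
\]
Our main result is that, for $n\ge2$, forgetting the order costs a factor of exactly $K_n$. In every game, some perfectly stable device that ignores the order keeps a $1/K_n$ fraction of the optimal gain over the best correlated equilibrium. Conversely, in a game with nonnegative utilities and two actions per leader, such devices keep only a fraction of the optimal welfare that is arbitrarily close to $1/K_n$. For $n=2,3,4,5,6$ the factor is $1,4,18,96,600$.

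Next, we bound what other ways of compressing the device can achieve, for $n\ge3$ and nonnegative utilities. Allowing $c$ distributions per set, with $2\le c<n$, still loses a factor of at least $\prod_{k\le n}\lceil k/c\rceil$. If the total number of distributions is limited instead, the worst-case ratio first becomes finite at $2^n-1$. It stays at least $2$ below $N_n$, and equals $1$ from there on.

We then turn to computation. With black-box access to the game, and an oracle that breaks ties adversarially, even a randomized algorithm needs $N_n$ queries to find an optimal agreement. Forgetting the order does not help here either. The resulting threshold problem is \textsf{EXP}-complete in polymatrix games on a star, where the oracle runs in polynomial time.\footnote{Appendices~\ref{app:price} and~\ref{app:comp} contain the complete proofs.}

\section{Preliminaries}

We recall the model of~\cite{CMG19} and the results from that paper that we refer to.

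\subsection{Stackelberg Games and Agreements}

A \emph{Stackelberg game} (SG) is a finite game whose players are split into leaders $L$ and followers $F$. Throughout, $n=|L|$ counts only the leaders. Player $p$ has utility $u_p$, and $u_p(x)$ is its expectation under a distribution $x$ over action profiles. For a set $P$ of players, $\XCE_P$ consists of the distributions satisfying the incentive constraints
\[
\sum_{s_{-p}}x(s_p,s_{-p})\bigl(u_p(s_p,s_{-p})-u_p(s'_p,s_{-p})\bigr)\ge0
\]
for all $p\in P$ and all actions $s_p,s'_p$ of $p$. This set is a polytope that shrinks as $P$ grows. The elements of $\XCE_{L\cup F}$ are the \emph{correlated equilibria} (CEs)~\cite{Aum74}, which always exist.

A \emph{history} $\pi$ is a possibly empty sequence of distinct leaders, listing those who opted out. We write $\bar\pi$ for its underlying set, and $\pi q$ for $\pi$ followed by $q\notin\bar\pi$.

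\begin{definition}
A \emph{device} $\bx=[x_\pi]$ assigns some $x_\pi\in\XCE_{\bar\pi\cup F}$ to every history $\pi$. It is \emph{perfectly stable} if $u_q(x_\pi)\ge u_q(x_{\pi q})$ for all $\pi$ and all $q\in L\setminus\bar\pi$.
\end{definition}

Given a nonzero $\lambda\in[0,1]^L$, let $f(x)=\sum_{p\in L}\lambda_pu_p(x)$. When all weights are $1$, we call $f$ the \emph{welfare}. The \emph{value} of a device is $f(x_\varnothing)$. We denote by $\OPT$ the largest value of a perfectly stable device, and by $\OCE$ the maximum of $f$ over CEs. A device that always uses the same CE is perfectly stable, so $\OCE\le\OPT$.

A \emph{Stackelberg correlated equilibrium with perfect agreement} (SCE-PA) is a perfectly stable device whose $x_\varnothing$ is Pareto optimal for the leaders among all such devices. An optimal SCE-PA has value $\OPT$, as can be seen by maximizing the welfare among the maximizers of $f$.

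\subsection{Known Upper Bounds}

\begin{fact}[{\cite[Theorem~6]{CMG19}}]\label{fact:last}
For every perfectly stable device there is one with the same $x_\varnothing$ in which $x_{\pi q}$ depends only on $\bar\pi$ and $q$.
\end{fact}

A query to the \emph{stability oracle} specifies a set $P$ of players, a linear combination of the players' utilities, and lower bounds on the utilities of some players outside $P$. The oracle returns a maximizer of the combination over the elements of $\XCE_P$ that meet the bounds.\footnote{In~\cite{CMG19}, each bound is given as the utility of a distribution. We allow arbitrary numbers, and let the oracle report infeasibility.}

\begin{fact}[{\cite[Theorems~7 and~8]{CMG19}}]\label{fact:alg}
An optimal SCE-PA can be found with $n2^{n-1}+1$ queries. In polymatrix games of bounded treewidth, a query can be answered in polynomial time.
\end{fact}

The second statement builds on Jiang and Leyton-Brown~\cite{JLB11}.

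\section{Devices with Limited Memory}

We measure the memory of a device in two ways.

\begin{definition}
The \emph{size} of a device is the number of distinct distributions that it uses. Its \emph{width} is the largest number of distinct distributions that it uses on the orderings of a single set. A device of width $1$ is \emph{oblivious}, and we write it as $[x_A]_{A\subseteq L}$.
\end{definition}

We denote by $\OBL$ the largest value of a perfectly stable oblivious device.

\begin{remark}\label{rem:dominant}
Suppose that the leaders decide once and simultaneously, and that $x_A$ is played when the set $A$ opts out. An oblivious device is perfectly stable exactly when opting in is a best response for every leader, whatever the others decide. Thus $\OBL$ is the value achievable with participation in dominant strategies, while $\OPT$ is the value achievable with subgame perfect participation.
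\end{remark}

\begin{definition}
The \emph{price} of a class of devices is the supremum of the ratio between $\OPT$ and the best value of a perfectly stable device in the class. The supremum ranges over all $\lambda$ and all SGs with $n$ leaders whose utilities are nonnegative, with $0/0=1$.
\end{definition}

By Fact~\ref{fact:last}, devices of width at most $n$ have price $1$. All our lower bounds on prices come from the following game.

\begin{example}\label{ex:game}
Let $n\ge2$ and $0<\delta<1/n$. In the game $\Gamma_n(\delta)$, each of the leaders $1,\dots,n$ either \emph{works} or \emph{shirks}. A single follower, whose utility is always $0$, names a target $t\in L\cup\{\bot\}$. A profile is a pair $(D,t)$, where $D$ is the set of shirkers. Leader $q$ gets
\[
u_q(D,t)=2-\delta^{|D|}\,\ind{t=q}-\delta^{|D|+1}\,\ind{q\notin D}+\delta^{-1}\,\ind{q=1,\ D=\varnothing}\ >0 .
\]
Thus the target pays a fine, each worker pays a cost, and leader $1$ earns a large bonus if everybody works. The cost of working next to $k$ shirkers equals the fine when there are $k+1$. Hence a device can keep everybody at work by letting those who left shirk and fining the last of them.
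\end{example}

\section{On the Price of Forgetting}\label{sec:price}

We determine the price of oblivious devices, and then consider devices of larger width and of bounded size.

\subsection{Oblivious Devices}

An oblivious device has to deter every member of $A$ with the single distribution $x_A$. Mixing their punishments is not enough, because a punishment for one leader may be an arbitrarily large reward for another. Our construction pays such rewards in advance, so that a leader receives them whether or not she leaves. The result holds for utilities of any sign and any number of followers.

\begin{theorem}\label{thm:upper}
For every SG with $n\ge2$ leaders and every $\lambda$,
\[
\OPT-\OCE\le K_n\,(\OBL-\OCE).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Take an optimal device $\bx$ and an optimal CE $y$. Some leader $b$ weakly prefers $x_\varnothing$ to $y$, so the histories starting with $b$ can be discarded. At a set $A$, give weight $1/K_n$ to $x_\pi$ for each remaining history $\pi$ that \emph{contains $A$ and ends in $A$}, and give the rest of the weight to $y$. When $q$ joins $A$, the histories containing $q$ stay and the others are extended by $q$. This map is injective, which yields stability and also shows that the weights never exceed one in total.
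\end{proof}

The factor cannot be reduced.

\begin{theorem}\label{thm:lower}
In $\Gamma_n(\delta)$ with the welfare objective, $\OBL\le(1/K_n+3n\delta)\,\OPT$.
\end{theorem}

\begin{proof}[Proof sketch]
Suppose that $x_{A\setminus\{q\}}$ has exactly $A\setminus\{q\}$ shirking with probability $\alpha$. To deter $q$, the distribution $x_A$ must have exactly $A$ shirking and $q$ fined with probability at least $\alpha-\delta$. These events are disjoint for different $q$. Each of them costs every remaining worker the same, so their \emph{total} probability must be matched at the next step. The probability that everybody works is thereby counted at $L$ once for each ordering that does not start with leader $1$.
\end{proof}

With nonnegative utilities we have $\OCE\ge0$, so Theorem~\ref{thm:upper} gives $\OPT\le K_n\OBL$. Letting $\delta\to0$ in Theorem~\ref{thm:lower}, we obtain:

\begin{corollary}\label{cor:price}
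For every $n\ge2$, the price of oblivious devices is exactly $(n-1)\cdot(n-1)!$.
\end{corollary}

In particular, the order never affects the optimal value with two leaders. So the example in~\cite[Proposition~2]{CMG19} has as few leaders as possible.

\subsection{Devices of Bounded Width or Size}

Partial information about the order leaves a large loss, no matter how this information is chosen.

\begin{theorem}\label{thm:width}
For $2\le c<n$, the price of devices of width at most $c$ is at least
\[
W_{n,c}=\prod_{k=1}^n\lceil k/c\rceil\ \ge\ \max\{n!/c^n,\ 2^{n-c}\}.
\]
\end{theorem}

Together with Corollary~\ref{cor:price}, this shows that the price is $n^{(1-o(1))n}$ whenever the device stores $o(\log n)$ bits besides the set. With $\lceil\log_2n\rceil$ bits, it is $1$.

A device could also save memory by sharing distributions among different sets. The next result gives two exact thresholds for such savings.

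\begin{theorem}\label{thm:size}
For $n\ge3$, the price of devices of size at most $B$ is
\begin{enumerate}
\item[(i)] infinite, if $1\le B<2^n-1$;
\item[(ii)] equal to $K_n$, if $B=2^n-1$;
\item[(iii)] at least $2$, if $1\le B<N_n$;
\item[(iv)] equal to $1$, if $B\ge N_n$.
\end{enumerate}
\end{theorem}

For $n\ge3$, all the lower bounds on prices also hold in games without followers (Remark~\ref{rem:nofollower} in Appendix~\ref{app:price}).

\section{Computational Complexity of Optimal Agreements}\label{sec:comp}

We first bound the queries needed to find an optimal SCE-PA, and then the time needed to optimize over oblivious devices.

\subsection{Queries to the Stability Oracle}

A \emph{black-box algorithm} knows the players and their actions, but has only two ways to learn about the utilities. It may query the oracle, which reports the players' expected utilities along with each answer. It may also \emph{look up} the payoffs of a single profile. The algorithm of Fact~\ref{fact:alg} is of this kind and uses no lookups.

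Theorem~\ref{thm:size} does not by itself bound the number of queries, since one answer may be a mixture of several useful punishments. We add decoys that let the oracle answer every query while disclosing at most one.

\begin{theorem}\label{thm:query}
Let $n\ge2$, $Q\in\mathbb{N}$, and $\eta>0$. There are a finite family of SGs with $n$ leaders, one follower, and common action sets, and a valid stability oracle for them, with the following property. Every randomized black-box algorithm making fewer than $N_n$ queries and at most $Q$ lookups has, on some game of the family, probability at most $\eta$ of returning a welfare-optimal SCE-PA.
\end{theorem}

Hence the bound of Fact~\ref{fact:alg} can be lowered by at most $n$.

\subsection{Computing Oblivious Devices}

With access to the last leader who left, each punishment can be optimized separately, from larger sets to smaller ones. In an oblivious device, the sets $A\cup\{p\}$ and $A\cup\{q\}$ compete for the punishment available at $A\cup\{p,q\}$. Such conflicts can propagate along exponentially long paths.

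\begin{theorem}\label{thm:exp}
Given a polymatrix SG and a rational $\theta$, deciding whether $\OBL\ge\theta$ for the welfare objective is \textsf{EXP}-complete. This holds even if the graph is a star with the only follower at its center, each leader has two actions, and all matrix entries lie in $\{-1,0,\dots,8\}$.
\end{theorem}

\begin{proof}[Proof sketch]
Sets of leaders encode the configurations of an alternating machine. Two adjacent configurations share one unit of punishment, available at their union. A configuration either claims the units shared with the successors that justify its acceptance, or resigns and claims all the units shared with its predecessors. Initial configurations cannot resign.
\end{proof}

Encoding computation by claims on edges is in the spirit of the constraint logic of Hearn and Demaine~\cite{HD05}. Since $\textsf{P}\ne\textsf{EXP}$, the problem has no polynomial-time algorithm, even though these games have a polynomial-time oracle.

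\section{Discussion}

Knowing who left last is worth a factor of exactly $(n-1)\cdot(n-1)!$. By Remark~\ref{rem:dominant}, this is also the worst-case cost of making participation a dominant strategy. The representation and the algorithm of~\cite{CMG19} are optimal up to an additive $n$.

Our lower bounds concern exact stability. To approach $K_n$, the game $\Gamma_n(\delta)$ needs $\delta$ well below $1/(nK_n)$. Its payoffs can then still be written with $O(n^2\log n)$ bits each, but the incentives after long histories are very small. We leave open the price when leaders ignore small gains, the exact price of width $c$ for $1<c<n$, and the remaining gap of $n$ queries.

\appendix

\section{Omitted Proofs for Section~\ref{sec:price}}\label{app:price}

Once a leader $b$ is fixed, we call a history \emph{admissible} if it does not start with $b$. The empty history is admissible. Every set other than $\{b\}$ has an admissible ordering, and $L$ has $K_n$ of them.

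A pair $(A,q)$ with $q\in A\subseteq L$ is \emph{relevant} if some admissible ordering of $A$ ends in $q$. Equivalently, neither $A$ nor $A\setminus\{q\}$ equals $\{b\}$. This excludes $n$ of the $n2^{n-1}$ pairs, so there are $N_n-1$ relevant pairs.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bx$ be perfectly stable with value $\OPT$, and let $y$ be a CE with $f(y)=\OCE$. Since $f(x_\varnothing)\ge f(y)$ and $\lambda$ is nonnegative and nonzero, some leader $b$ has $u_b(x_\varnothing)\ge u_b(y)$. Fix this $b$.

\emph{Normalization.} We may assume that
\begin{equation}\label{eq:harsh}
u_q(x_{\pi q})\le u_q(y)\qquad\text{for every history }\pi q.
\end{equation}
To achieve this, use $y$ at every history that violates~\eqref{eq:harsh} and at all its extensions. This leaves $x_\varnothing$ unchanged. The stability constraint between $\pi$ and $\pi q$ still holds if both or neither are changed. If only $\pi q$ is changed, it held with a larger right-hand side before.

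\emph{Construction.} Let $\cH(\varnothing)$ contain only the empty history. For $A\ne\varnothing$, let $\cH(A)$ be the set of admissible $\pi$ such that $A\subseteq\bar\pi$ and the last element of $\pi$ belongs to $A$. Define
\[
z_A=\Bigl(1-\frac{|\cH(A)|}{K_n}\Bigr)\,y+\frac1{K_n}\sum_{\pi\in\cH(A)}x_\pi .
\]
For $q\notin A$ with $(A,q)\ne(\varnothing,b)$, define $\iota:\cH(A)\to\cH(A\cup\{q\})$ by
\[
\iota(\pi)=\begin{cases}\pi&\text{if }q\in\bar\pi,\\ \pi q&\text{otherwise.}\end{cases}
\]
Images of the first kind end in $A$, and those of the second kind end in $q$, so $\iota$ is injective. A history in $\cH(A\cup\{q\})$ that ends in $A$ belongs to $\cH(A)$ and is its own image. Hence the set $E$ of histories in $\cH(A\cup\{q\})$ outside the image contains only histories ending in $q$.

\emph{Feasibility.} Composing these injections gives $|\cH(A)|\le|\cH(L)|=K_n$ for $A\ne\varnothing$. Also, $|\cH(\varnothing)|=1\le K_n$. So $z_A$ is a convex combination of $y$ and of distributions $x_\pi$ with $\bar\pi\supseteq A$. All of these lie in $\XCE_{A\cup F}$, and therefore so does $z_A$.

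\emph{Stability.} For $q\notin A$ with $(A,q)\ne(\varnothing,b)$,
\[
K_n\bigl(u_q(z_A)-u_q(z_{A\cup\{q\}})\bigr)=\sum_{\pi\in\cH(A)}\bigl(u_q(x_\pi)-u_q(x_{\iota(\pi)})\bigr)+\sum_{\pi\in E}\bigl(u_q(y)-u_q(x_\pi)\bigr).
\]
The first sum is nonnegative by the perfect stability of $\bx$, and the second by~\eqref{eq:harsh}. In the remaining case, $u_b(z_\varnothing)\ge u_b(y)\ge u_b(z_{\{b\}})$. Here we use the choice of $b$, then~\eqref{eq:harsh} and the fact that all histories in $\cH(\{b\})$ end in $b$.

Thus $\OBL\ge f(z_\varnothing)=\OCE+(\OPT-\OCE)/K_n$.
\end{proof}

For the lower bounds, we consider $\Gamma_n(\delta)$ with the welfare objective and $b=1$. Given a perfectly stable device $\bx$, let
\[
\alpha_\pi=\Pr_{x_\pi}[D=\bar\pi],\qquad
\beta_{\pi q}=\Pr_{x_{\pi q}}[D=\bar\pi\cup\{q\},\ t=q],\qquad
\gamma=\alpha_\varnothing .
\]
Switching from working to shirking removes the cost and does not increase the fine. Therefore shirking is strictly better than working for every leader $q\ne1$. The same holds for leader $1$ whenever another leader shirks.

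\begin{lemma}\label{lem:value}
We have $f(x_\varnothing)\le(\gamma+2n\delta)\,\OPT$.
\end{lemma}

\begin{proof}
Let $\bx^*$ play $(\varnothing,\bot)$ at the empty history, $(\bar\pi\cup\{q\},q)$ at each admissible $\pi q$, and $(L,\bot)$ at each inadmissible history. Every leader who opted out shirks, and leader $1$ is never the only shirker. So the incentive constraints hold.

If $\pi q$ is admissible, then $q$ gets $2-\delta^{|\pi|+1}$ at both $\pi$ and $\pi q$. Leader $1$ gets $2-\delta+\delta^{-1}>2$ at the empty history. After she leaves first, everybody gets $2$ at every history. Hence $\bx^*$ is perfectly stable, and $\OPT\ge\delta^{-1}$. The lemma follows from $f(x_\varnothing)\le\gamma\delta^{-1}+2n$.
\end{proof}

\begin{lemma}\label{lem:flow}
If $\pi$ is admissible, then $D\supseteq\bar\pi$ with probability one under $x_\pi$. If $\pi q$ is admissible, then
\[
\alpha_{\pi q}\ \ge\ \beta_{\pi q}\ \ge\ \alpha_\pi-\delta\ \ge\ \gamma-(|\pi|+1)\delta .
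\]
\end{lemma}

\begin{proof}
Let $\pi$ be admissible and nonempty. The incentive constraints force all leaders in $\bar\pi\setminus\{1\}$ to shirk. This set is nonempty, so they also force leader $1$ to shirk if $1\in\bar\pi$.

Now let $\pi q$ be admissible, and let $k=|\pi|$. Leader $q$ earns no bonus under $x_\pi$, since either $q\ne1$ or $D\supseteq\bar\pi\ne\varnothing$. She works whenever $D=\bar\pi$, so
\[
u_q(x_\pi)\le2-\alpha_\pi\delta^{k+1}.
\]
Under $x_{\pi q}$ she always shirks, and $|D|\ge k+2$ unless $D=\bar\pi\cup\{q\}$. Hence
\[
u_q(x_{\pi q})\ge2-\beta_{\pi q}\delta^{k+1}-\delta^{k+2}.
\]
Stability gives $\beta_{\pi q}\ge\alpha_\pi-\delta$. The inequality $\alpha_{\pi q}\ge\beta_{\pi q}$ is immediate, and the last inequality follows by induction on $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use only that the \emph{admissible} orderings of each set $A\ne\{1\}$ share a distribution. Let $\alpha_A$ be their common value of $\alpha_\pi$, and let $\nu(A)\ge1$ be their number. We claim that
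\[
\alpha_A\ge\nu(A)\,(\gamma-|A|\delta).
\]
This holds for $A=\varnothing$. For other $A$, the events $\{D=A,\ t=q\}$ are disjoint. Summing over the $q$ for which $(A,q)$ is relevant, Lemma~\ref{lem:flow} and induction give
\[
\alpha_A\ \ge\ \sum_q\bigl(\alpha_{A\setminus\{q\}}-\delta\bigr)\ \ge\ \sum_q\nu(A\setminus\{q\})\,(\gamma-|A|\delta)\ =\ \nu(A)\,(\gamma-|A|\delta).
\]
Since $\alpha_L\le1$ and $\nu(L)=K_n$, we get $\gamma\le1/K_n+n\delta$. Lemma~\ref{lem:value} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $\bx$ be a perfectly stable device of width at most $c$ in $\Gamma_n(\delta)$. We claim that each set $A\ne\{1\}$ with $|A|=k$ has an admissible ordering $\pi$ with $\alpha_\pi\ge W_{k,c}(\gamma-k\delta)$.

For $k\le2$ we have $W_{k,c}=1$, and the claim follows from Lemma~\ref{lem:flow}. For $k\ge3$ and each $q\in A$, let $\pi_q$ be the ordering of $A\setminus\{q\}$ given by induction. At least $\lceil k/c\rceil$ of the $k$ histories $\pi_qq$ share a distribution. If $\pi$ is one of them, disjointness and Lemma~\ref{lem:flow} give
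\[
\alpha_\pi\ge\lceil k/c\rceil\bigl(W_{k-1,c}(\gamma-(k-1)\delta)-\delta\bigr)\ge W_{k,c}(\gamma-k\delta).
\]
Taking $A=L$ yields $\gamma\le1/W_{n,c}+n\delta$. Apply Lemma~\ref{lem:value} and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
\emph{Lower bounds.} Let $\bx$ be perfectly stable in $\Gamma_n(\delta)$, and suppose that $\gamma>n\delta$. By Lemma~\ref{lem:flow}, for each admissible $\pi$, the set $\bar\pi$ is the unique smallest $D$ in the support of $x_\pi$. So admissible orderings of different sets use different distributions, and the size is at least $2^n-1$.

If the size equals $2^n-1$, the admissible orderings of each set must share a distribution. The proof of Theorem~\ref{thm:lower} then gives $\gamma\le1/K_n+n\delta$.

If the size is less than $N_n$, consider the empty history and one admissible history for each relevant pair. Two of these $N_n$ histories share a distribution. They must have the same underlying set, and thus different last leaders. Lemma~\ref{lem:flow} gives $1\ge2(\gamma-n\delta)$.

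Hence $\gamma-n\delta$ is at most $0$, $1/K_n$, and $1/2$ in cases (i), (ii), and (iii), respectively. Apply Lemma~\ref{lem:value} and let $\delta\to0$.

\emph{Upper bounds.} Consider any SG. For (ii), let $\bx$ be a perfectly stable oblivious device of value $\OBL$. For (iv), let $\bx$ be a perfectly stable device of value $\OPT$ in the form given by Fact~\ref{fact:last}. Let $y$ be the distribution that $\bx$ uses at some ordering of $L$. It is a CE, so $f(y)\le f(x_\varnothing)$, and some leader $b$ has $u_b(y)\le u_b(x_\varnothing)$. Using $y$ at all histories that start with $b$ preserves perfect stability and the value.

In case (ii), the new device uses only the distributions $x_A$ with $A\ne\{b\}$. Its size is at most $2^n-1$, and Corollary~\ref{cor:price} applies. In case (iv), it uses only $x_\varnothing$, $y$, and one distribution per relevant pair. As $n\ge3$, every pair $(L,q)$ is relevant, so $y$ is among the latter. The size is therefore at most $N_n$.
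\end{proof}

\begin{remark}\label{rem:nofollower}
For $n\ge3$, the follower can be removed from $\Gamma_n(\delta)$. Let each leader's action also include a vote in $L\cup\{\bot\}$. Let $t$ be the candidate with at least $n-1$ votes, or $\bot$ if there is none. With unanimous votes no single leader can change $t$, so Lemma~\ref{lem:value} still holds. Lemma~\ref{lem:flow} uses only the deviation from working to shirking, which can be made without changing the vote. The other arguments rely only on these two lemmas.
\end{remark}

\section{Omitted Proofs for Section~\ref{sec:comp}}\label{app:comp}

Both proofs use the following games. A \emph{menu} is a finite set of \emph{outcomes} $\omega$, each with a vector $v(\omega)\in\mathbb{R}^L$ and a set $T(\omega)\subseteq L$. It includes a \emph{default} outcome $\omega_0$ with $T(\omega_0)=L$. We say that $\omega$ is \emph{available} at $A$ if $A\subseteq T(\omega)$.

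In the \emph{menu game}, a single follower picks an outcome $\omega$, and each leader \emph{accepts} or \emph{vetoes}. Leader $q$ gets
\[
v_q(\omega)+\ind{q\text{ vetoes and }q\notin T(\omega)}.
\]
The follower gets $0$ if $\omega=\omega_0$, and minus the number of vetoes otherwise. This is a polymatrix game on a star.

\begin{lemma}\label{lem:menu}
Let $A\subseteq L$. If $x\in\XCE_{A\cup F}$, then its marginal $\xi$ on outcomes is supported on outcomes available at $A$, and $u_q(x)=\sum_\omega\xi(\omega)v_q(\omega)$ for every leader $q$. Conversely, every distribution on outcomes available at $A$, played without vetoes, lies in $\XCE_{A\cup F}$.
\end{lemma}

\begin{proof}
The follower can secure her maximum payoff $0$ by playing $\omega_0$. So vetoes occur only together with $\omega_0$, where they change no payoff. A leader $q\in A$ who vetoes whenever told to accept therefore gains $\Pr_\xi[q\notin T(\omega)]$, which must be $0$. For the converse, the follower gets $0$, and no leader in $A$ gains by vetoing.
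\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
\emph{Construction.} Fix $\delta=1/(2n)$ and $b=1$. We build a menu from profiles $(D,t)$ of $\Gamma_n(\delta)$, each with its vector of leaders' utilities and with $T=D$. The default is $(L,\bot)$. The \emph{secret} outcomes are $(\varnothing,\bot)$ and the relevant pairs $(A,q)$, so there are $N_n$ of them. For any two distinct secret outcomes $\omega,\omega'$, we add a \emph{midpoint} with vector $(v(\omega)+v(\omega'))/2$ and set $T(\omega)\cap T(\omega')$.

In the resulting menu game, we give the follower one more action for each secret outcome, called its \emph{twin}. The twin gives the leaders the same payoffs as the secret outcome. It gives the follower $-\max\{1,\text{number of vetoes}\}$. Twins are never played when the follower's incentive constraints hold, so Lemma~\ref{lem:menu} remains valid. Call this game $G$.

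The games of the family are obtained by hiding the secret outcomes. For a large integer $J$, replace them by follower actions $1,\dots,J$, called \emph{labels}. An injection assigns a label to each secret outcome, and every unassigned label is a duplicate of the default. Duplicating an action changes neither the optimal value of a query nor $\OPT$.

\emph{An optimal device names all secret labels.} The device $\bx^*$ from Lemma~\ref{lem:value} uses only available outcomes, so it is perfectly stable in $G$. Among the outcomes, $(\varnothing,\bot)$ is the unique maximizer of welfare. Hence every optimal device plays it with probability one at the empty history.

Suppose that the device plays the same outcome as $\bx^*$ at $\pi$, and that $\pi q$ is admissible with underlying set $A$. By stability, $q$ gets at most $2-\delta^{|A|}$ at $\pi q$. The default gives her $2$, and a secret outcome $(D,t)$ available at $A$ gives her $2-\delta^{|D|}\ind{t=q}$. The latter is at least $2-\delta^{|A|}$, with equality only for $(A,q)$. An available midpoint averages two distinct available secret outcomes, so it gives her strictly more. Thus the device plays $(A,q)$ with probability one at $\pi q$. By induction, all $N_n$ secret labels can be read off at $N_n$ fixed histories.

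\emph{The oracle.} We show that every feasible query to $G$ has an optimal answer with at most one secret outcome in its support. Start from any optimal answer.

First, in each profile that combines a secret outcome with a veto, replace the outcome by its twin. Such profiles occur only if the query omits the follower's incentive constraints. The replacement changes no utility and no leader's gain from deviating.

Next, while two secret outcomes have positive probability, take the smaller of the two probabilities from each and move it to their midpoint, without vetoes. Expected utilities do not change. Vetoing never lowers a leader's payoff, so each leader whose incentive constraints are imposed lies in the sets $T$ of both outcomes. She then lies in that of the midpoint, and her constraints still hold. The follower gets her maximum payoff $0$ in all the profiles involved, so her constraints are preserved as well. Each step removes a secret outcome from the support.

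Fix one such answer for each query to $G$. In a game of the family, the oracle returns this answer, with its secret outcome, if any, replaced by the corresponding label.

\emph{The bound.} Choose the injection uniformly at random, and fix the algorithm's coins. Treat the labels that its output plays with probability one at the $N_n$ fixed histories as further lookups. Consider a simulated run, in which a lookup at a label not yet disclosed by the oracle is answered as if this label were the default.

Conditionally on the transcript of this run, the undisclosed secret labels are uniformly distributed among the undisclosed labels. So each lookup hits an undisclosed secret label with probability at most $N_n/(J-N_n)$. If none does, the real run coincides with the simulated one. The output is then not optimal, because fewer than $N_n$ secret labels were disclosed.

The success probability is thus at most $(Q+N_n)N_n/(J-N_n)$, which is at most $\eta$ for large $J$. Averaging over the coins, the same bound holds on some game of the family.
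\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The value $\OBL$ is the optimum of a linear program with one variable per set of leaders and action profile. This program has exponential size, so the problem is in \textsf{EXP}. For hardness, we use that \textsf{EXP} is the class of languages decided by alternating Turing machines in polynomial space~\cite{CKS81}. We may assume a binary tape, binary branching, and that all branches halt.

\emph{Programs.} A \emph{program} has $m\ge1$ bits and a set $C$ of lines, with a start line $h_0$. A \emph{position} is a line together with a value for each bit. Each position has a family of \emph{options}, which are sets of successor positions. They depend on the form of the line, as follows, where the bits are unchanged unless stated.
\begin{itemize}
\item $\mathsf{accept}$ has the empty set as its only option, and $\mathsf{reject}$ has no option.
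\item $\mathsf{and}(h',h'')$ has one option, containing the positions at $h'$ and $h''$.
\item $\mathsf{or}(h',h'')$ has a singleton option for each of $h'$ and $h''$.
\item $\mathsf{test}(i,h^0,h^1)$ has one singleton option, which moves to $h^e$ if bit $i$ equals $e$.
\item $\mathsf{set}(i,e,h')$ has one singleton option. It moves to $h'$ if bit $i$ equals $e$. Otherwise it flips bit $i$ and stays on the same line.
\end{itemize}
Starting with no marks, repeatedly mark a position as \emph{losing} if each of its options contains a position already marked.

Given the machine and an input, we construct a program in polynomial time. Its bits hold the tape, and its lines record the state and the head position. It first sets all the bits to the initial tape. It then simulates each step by a $\mathsf{test}$, an $\mathsf{and}$ or an $\mathsf{or}$, and a $\mathsf{set}$. If the machine accepts, no position on $h_0$ is losing. Otherwise, all of them are. By routing each jump through two new lines of the form $\mathsf{or}(h,h)$, we ensure that no line names itself and no two lines name each other.

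\emph{Construction.} Let $B_i=\{(i,0),(i,1)\}$ for $i\le m$, and let $B_{m+1}=C$. The members of these \emph{blocks} are called \emph{letters}. The leaders are the letters and two more players, $g$ and $b$. We identify a position with the set consisting of $g$ and the corresponding letter from each block.

Two positions $P,P'$ are \emph{adjacent} if they differ in exactly one block. In this case, $P'\setminus P$ denotes the single letter in $P'$ but not in $P$. For adjacent positions, we write $P\to P'$ if either
\begin{itemize}
\item their lines differ, and the line of $P$ names that of $P'$; or
\item they share a line $\mathsf{set}(i,e,\cdot)$, and $P'\setminus P=(i,e)$.
\end{itemize}
Every successor $P'$ of $P$ satisfies $P\to P'$. Moreover, $P\to P'$ and $P'\to P$ never hold together.

Let $i(h)$ be the bit mentioned by line $h$, with $i(h)=1$ if there is none. The \emph{pattern} of a position $P$ consists of its line $h$ and the value $e$ of its bit $i(h)$. Let
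\[
T_P=\{g,\ h,\ (i(h),e)\}\cup\bigcup_{j\le m,\ j\ne i(h)}B_j .
\]
We use the menu in Table~\ref{tab:menu}, where each $v_q$ is $2$ minus the loss of $q$. The \emph{play} and \emph{resign} outcomes of $P$ depend only on its pattern, and we include them once per pattern. So the menu has polynomial size, and all matrix entries lie in $\{-1,\dots,8\}$. We will use two properties of these outcomes:
\begin{enumerate}
\item[(a)] those available at a position $P$ are exactly those of its own pattern;
\item[(b)] every letter to which one of them gives a loss lies outside its set $T$.
\end{enumerate}

\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
\toprule
Outcome & $T$ & Nonzero losses\\
\midrule
default & $L$ & none\\
start & $\varnothing$ & $2$ for each letter of $B_1$; $-5$ for $b$\\
step$(p)$, $p\in B_j$, $j\le m$ & $B_1\cup\dots\cup B_{j-1}\cup\{p\}$ & $2$ for $p$ and each letter of $B_{j+1}$\\
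step$(p)$, $p\in C$ & $B_1\cup\dots\cup B_m\cup\{p\}$ & $2$ for $p$; $1$ for $g$\\
fine$(p)$, $p$ a letter & $L$ & $1$ for $p$\\
play$(P,O)$, $O$ an option of $P$ & $T_P$ & $1$ for $g$ and each $P'\setminus P$ with $P'\in O$\\
resign$(P)$, $h_0\notin P$ & $T_P$ & $1$ for $g$ and each $P'\setminus P$ with $P'\to P$\\
\bottomrule
\end{tabular}
\caption{The menu used in the proof of Theorem~\ref{thm:exp}.}
\label{tab:menu}
\end{table}

Let $\theta=2n+1$. The start outcome has welfare $\theta$, and all others have welfare at most $2n$. By Lemma~\ref{lem:menu}, we may describe an oblivious device by its marginals $\xi_A$ on outcomes. Write $\ell_q(A)$ for the expected loss of $q$ under $\xi_A$. Perfect stability means that $\ell_q(A\cup\{q\})\ge\ell_q(A)$ for all $q\notin A$. We show that $\OBL\ge\theta$ if and only if the machine accepts.

\emph{If.} Suppose that the machine accepts. At $\varnothing$, play start. At a set $\{p_1,\dots,p_j\}$ with $p_i\in B_i$ for all $i$ and $1\le j\le m+1$, play step$(p_j)$. At a losing position $P$, play resign$(P)$, which exists because $h_0\notin P$. At any other position $P$, use play$(P,O)$ for an option $O$ without losing positions. Say that $P$ \emph{claims} a letter $p$ if its outcome gives $p$ a loss. In this case, play fine$(p)$ at $P\cup\{p\}$. At all remaining sets, play the default.

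We must check that no set receives two different fines. The set $P\cup\{p\}$ contains exactly two positions, $P$ and an adjacent $P'$. Suppose that $P$ claims $P'\setminus P$ and $P'$ claims $P\setminus P'$. If one of them is not losing, then the other belongs to its chosen option and is not losing either. Each is then a successor of the other. If both are losing, both resign. In either case $P\to P'$ and $P'\to P$, which is impossible.

All the chosen outcomes are available where they are used. By construction, whenever a leader $q\notin A$ has a positive loss at $A$, she has the same loss at $A\cup\{q\}$. The other stability constraints hold because no loss is negative at a nonempty set. Hence $\OBL\ge\theta$.

\emph{Only if.} Take a perfectly stable oblivious device of value at least $\theta$. It plays start with probability one at $\varnothing$. Fix a position $P=\{p_1,\dots,p_{m+1},g\}$ with $p_j\in B_j$, and let $A_j=\{p_1,\dots,p_j\}$. No loss exceeds $2$, and step$(p_j)$ is the only outcome available at $A_j$ that gives $p_j$ a loss of $2$. By induction on $j$, stability forces $\xi_{A_j}$ to be concentrated on step$(p_j)$.

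It follows that $\ell_g(P)\ge\ell_g(A_{m+1})=1$. Start and step outcomes are unavailable at sets containing $g$. So, by (a), $\xi_P$ is supported on the play and resign outcomes of $P$.

Let $P,P'$ be adjacent, with $p=P'\setminus P$ and $p'=P\setminus P'$. By (b), the only outcomes available at $P\cup P'$ that give a loss to $p$ or $p'$ are fine$(p)$ and fine$(p')$. Stability then gives
\begin{equation}\label{eq:share}
\ell_p(P)+\ell_{p'}(P')\ \le\ \ell_p(P\cup P')+\ell_{p'}(P\cup P')\ \le\ 1 .
\end{equation}
We show, by induction on the order of marking, that every losing position $P$ resigns with probability one. Let $O$ be any option of $P$. It contains a position $P'$ marked earlier, which resigns with probability one. Since $P\to P'$, we have $\ell_{p'}(P')=1$. By~\eqref{eq:share}, $\ell_p(P)=0$, so play$(P,O)$ has probability zero. As this holds for every option, all the probability is on resign$(P)$.

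Positions on $h_0$ have no resign outcome. Hence none of them is losing, and the machine accepts.
\end{proof}

\end{document}
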